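# A Short Proof of Under-Identification in a Linear Dynamic Panel Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ackerberg, Frazer, Kim, Luo, and Su (2023) show that the basic dynamic panel moment condition holds at a pseudo-solution as well as at the true parameters. In their model the regressor is linear in two AR(1) shocks, with a nonzero loading on the one that enters the main equation, and innovations and measurement errors cannot be predicted from past information. I prove their theorem, with no added assumptions, from a two-line identity. The identity attaches to each shock a product of two linear factors, and both solutions are read off at once. It also shows that there are no other solutions, provided a rank condition holds and the two persistence parameters differ from each other and from one.

## 1 Introduction

Production functions are often estimated by restricting what a firm knows when it chooses its inputs (e.g. Olley and Pakes (1996) and Blundell and Bond (2000)). The resulting moment conditions can have more than one solution. For proxy variable estimators, this was noticed by Ackerberg, Caves, and Frazer (2015, footnote 16) and examined by Kim, Luo, and Su (2019). Ackerberg, Frazer, Kim, Luo, and Su (AFKLS, 2023) establish it for a linear dynamic panel model with two AR(1) shocks, and their Theorem 1 gives the second solution in closed form. This note gives a simpler proof of that theorem.

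The idea is that a shock can drop out of the moment condition in two ways. The candidate slope can cancel it from the residual, or the candidate persistence parameter can reduce it to its innovation. With two shocks, we may use the slope on either one and the persistence parameter on the other. One choice gives the truth and the other gives the pseudo-solution.

The closest earlier arguments are in AFKLS itself. They check the true parameters in their Section 2, and they check the pseudo-solution by a separate chain of seven equalities in their Appendix. Their Section 3.4, with the extra input noise set to zero, contains a shorter check: solve the input equation for productivity, substitute it into the production function, and quasi-difference again. Combined with their Section 2, this is the simplest earlier proof I know, and I take it as the benchmark. Their Section 4.1 also reaches both solutions, by inverting a nonlinear system of six reduced form equations.

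The theorem is theirs, as is the observation that the pseudo-solution recovers the innovation in the input shock. Quasi-differencing the residual is standard. My contribution is the factorization that replaces the two separate checks by one calculation. Since the theorem is elementary, the saving over the benchmark is small in absolute terms. Section 2 says exactly what it is.

Multiple solutions have also been studied in other settings. Sentana (2024) develops GMM inference when finitely many parameter values satisfy the moments, and includes a production function application.¹ Yang and Kimoto (2026) find four roots of sample proxy variable moments in Chilean data. Their concern, following Domínguez and Lobato (2004), is that a finite set of instruments can lose information. The two solutions studied here satisfy the conditional moment itself.

Section 2 states the model, the identity, and the theorem. Section 3 applies the identity to fixed effects and to several inputs, and Section 4 uses it to obtain a converse. Both theorems are proved in the Appendix, without appeal to any result of AFKLS.

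## 2 The Under-Identification Problem

Output $y_{it}$ and input $x_{it}$ of firm $i$ satisfy

$$y_{it}=\alpha^0+\beta^0x_{it}+\omega_{it}+\eta_{it},\tag{1}$$

$$\omega_{it}=\rho_\omega^0\,\omega_{i,t-1}+\xi_{it},\tag{2}$$

$$x_{it}=\pi^0+\theta^0\omega_{it}+\kappa_{it},\tag{3}$$

$$\kappa_{it}=\rho_x^0\,\kappa_{i,t-1}+u_{it}.\tag{4}$$

Here $\omega_{it}$ is productivity, $\kappa_{it}$ is an input market shock, and $\eta_{it}$ is measurement error. The firm's information set $I_{it}$ contains inputs through date $t$, outputs through date $t-1$, and possibly more. The timing and information set conditions of AFKLS enter their proof, and mine, in the following form.

**Assumption 1.** *Each of $\xi_{it}$, $u_{it}$, $\eta_{it}$, and $\eta_{i,t-1}$ has mean zero conditional on $I_{i,t-1}$.*

For a candidate $(\alpha,\beta,\rho)$, let $e_{it}=y_{it}-\alpha-\beta x_{it}$. The dynamic panel moment condition is

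$$E[\,e_{it}-\rho\,e_{i,t-1}\mid I_{i,t-1}]=0.\tag{5}$$

This is equation (3) of AFKLS with its terms grouped by date.

Consider the candidates on the line

$$(\alpha,\beta)=(\alpha^0-\lambda\pi^0,\ \beta^0+\lambda),\qquad\lambda\in\mathbb R.\tag{6}$$

Thus $\lambda$ is the error in the slope, and the intercept adjusts so that the residual has no constant term. The Appendix shows that, for every $\lambda$ and $\rho$,

$$e_{it}-\rho\,e_{i,t-1}=(1-\lambda\theta^0)(\rho_\omega^0-\rho)\,\omega_{i,t-1}-\lambda(\rho_x^0-\rho)\,\kappa_{i,t-1}+\nu_{it},\tag{7}$$

where $E[\nu_{it}\mid I_{i,t-1}]=0$. Each shock carries one factor controlled by $\lambda$ and one controlled by $\rho$. Setting one factor in each product to zero gives the result.

**Theorem 1 (AFKLS).** *Let (1)–(4) and Assumption 1 hold, with $\theta^0\neq0$. Then (5) is satisfied at each of*

$$(\alpha^0,\ \beta^0,\ \rho_\omega^0)\qquad\text{and}\qquad\Big(\alpha^0-\frac{\pi^0}{\theta^0},\ \beta^0+\frac1{\theta^0},\ \rho_x^0\Big).$$

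The condition $\theta^0\ne0$ is implicit in the original statement, whose second vector is otherwise undefined. Nothing is assumed about stationarity, initial conditions, or the correlation between the shocks. The persistence parameters may be any real numbers, equal or not, and $I_{it}$ may or may not contain $\omega_{it}$ and $\kappa_{it}$.

The table compares the work needed to obtain both solutions.

| | AFKLS, Section 2 and Appendix | AFKLS, Sections 2 and 3.4 | This note |
|---|---|---|---|
| Quasi-differencing calculations | 2 | 2 | 1 |
| Appeals to Assumption 1 | 2 | 2 | 1 |
| Uses of equations (1)–(4) | 5 | 5 | 4 |
| Input equation must be inverted | no | yes | no |
| Pseudo-solution must be known in advance | yes | no | no |

The new proof uses each model equation exactly once, and none of the four can be dropped.² It divides by $\theta^0$ only at the end, to solve $1-\lambda\theta^0=0$.

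## 3 Pseudo-Solutions in More General Models

AFKLS extend their result to fixed effects and to two endogenous inputs by further substitution arguments. Both extensions can be read from the same factorization.

### 3.1 Fixed Effects

Keep the conditions of Theorem 1, but replace $\alpha^0$ and $\pi^0$ by firm effects $\alpha_i$ and $\pi_i$, and suppose $I_{i,t-2}\subseteq I_{i,t-1}$. Identity (7) is algebraic, so it still holds when the residual has intercept $\alpha_i-\lambda\pi_i$. A first difference $\Delta$ removes that intercept. At $(\lambda,\rho)=(0,\rho_\omega^0)$ and at $(1/\theta^0,\rho_x^0)$ we therefore have

$$\Delta(y_{it}-\rho y_{i,t-1})-(\beta^0+\lambda)\,\Delta(x_{it}-\rho x_{i,t-1})=\nu_{it}-\nu_{i,t-1}.$$

By iterated expectations, the right side has mean zero given $I_{i,t-2}$. Both pairs $(\beta,\rho)$ in Theorem 1 thus solve the differenced moment condition.

### 3.2 Several Endogenous Inputs

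Now let $x_{it}$ and $\beta^0$ be $d$-vectors, with

$$x_{it}=\pi^0+\sum_{j=0}^d\theta_j^0f_{jit},\qquad f_{0it}=\omega_{it}.$$

Suppose each $f_{jit}$ is AR(1) with parameter $\rho_j^0$, and that Assumption 1 covers all the innovations. At $(\alpha,\beta)=(\alpha^0-\lambda'\pi^0,\beta^0+\lambda)$ the residual is $\sum_j\ell_jf_{jit}+\eta_{it}$, where $\ell_j=\mathbf 1\{j=0\}-\lambda'\theta_j^0$. Hence

$$e_{it}-\rho\,e_{i,t-1}=\sum_{j=0}^d\ell_j\,(\rho_j^0-\rho)\,f_{ji,t-1}+\nu_{it},\qquad E[\nu_{it}\mid I_{i,t-1}]=0.$$

Suppose any $d$ of the vectors $\theta_0^0,\dots,\theta_d^0$ are linearly independent. For each $k$, a unique $\lambda$ then makes $\ell_j=0$ for all $j\ne k$, and $\rho=\rho_k^0$ removes the remaining term. If the $\rho_j^0$ are distinct, this produces $d+1$ distinct solutions. The truth corresponds to $k=0$.

## 4 Identification

Return to the model of Section 2. When the sign of $\theta^0$ is known, AFKLS propose choosing between the two solutions by comparing their slopes. It is therefore useful to know that (5) has no third solution. Because (7) holds for every slope and every persistence parameter, it also settles this question.

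**Assumption 2.** *(i) The numbers $\rho_\omega^0$, $\rho_x^0$, and $1$ are distinct. (ii) The shocks $\omega_{i,t-1}$ and $\kappa_{i,t-1}$ are integrable, and no nontrivial linear combination of $1$, $\hat\omega=E[\omega_{i,t-1}\mid I_{i,t-1}]$, and $\hat\kappa=E[\kappa_{i,t-1}\mid I_{i,t-1}]$ is zero almost surely.*

Part (ii) is a rank condition. It holds, for example, if $I_{i,t-1}$ contains both shocks and their covariance matrix is finite and nonsingular.

**Theorem 2.** *Under the conditions of Theorem 1 and Assumption 2, the two vectors in Theorem 1 are the only solutions of (5) in $\mathbb R^3$.*

Under these conditions, the true vector is the solution with the smaller slope if $\theta^0>0$, and the one with the larger slope if $\theta^0<0$. Theorem 2 concerns the conditional moment, and a particular finite set of instruments may admit further roots.

## 5 Conclusion

In the linear model with two AR(1) shocks, each lagged shock enters the quasi-differenced residual through its loading multiplied by a difference of persistence parameters. The true solution and the AFKLS pseudo-solution are two ways of making both products zero, so one calculation proves their theorem. Under Assumption 2, the same calculation gives the converse.

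## Appendix

**Proof of Theorem 1.** Take $(\alpha,\beta)$ on the line (6) and any $\rho$. By (1) and (3), at every date

$$e_{it}=(y_{it}-\alpha^0-\beta^0x_{it})-\lambda(x_{it}-\pi^0)=(1-\lambda\theta^0)\,\omega_{it}-\lambda\,\kappa_{it}+\eta_{it}.$$

By (2) and (4), it follows that

$$e_{it}-\rho\,e_{i,t-1}=(1-\lambda\theta^0)(\rho_\omega^0-\rho)\,\omega_{i,t-1}-\lambda(\rho_x^0-\rho)\,\kappa_{i,t-1}+\nu_{it},$$

where $\nu_{it}=(1-\lambda\theta^0)\xi_{it}-\lambda u_{it}+\eta_{it}-\rho\eta_{i,t-1}$ has mean zero given $I_{i,t-1}$ by Assumption 1. This is (7). Both products vanish at $(\lambda,\rho)=(0,\rho_\omega^0)$ and at $(\lambda,\rho)=(1/\theta^0,\rho_x^0)$, which by (6) are the two stated vectors. ∎

**Proof of Theorem 2.** Any $(\alpha,\beta)$ can be written as $(\alpha^0-\lambda\pi^0-c,\ \beta^0+\lambda)$. Relative to (6), this adds $c$ to the residual at every date. By (7), condition (5) becomes

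$$c(1-\rho)+(1-\lambda\theta^0)(\rho_\omega^0-\rho)\,\hat\omega-\lambda(\rho_x^0-\rho)\,\hat\kappa=0.$$

Assumption 2(ii) forces all three coefficients to be zero. If $\lambda=0$, the second gives $\rho=\rho_\omega^0$. If $\lambda\ne0$, the third gives $\rho=\rho_x^0\ne\rho_\omega^0$, and the second then gives $\lambda=1/\theta^0$. In both cases $\rho\neq1$, so the first gives $c=0$. ∎

## Notes

¹ I have not compared the derivations in Sentana (2024), or in the 2020 working paper version of AFKLS, with the one given here. All comparisons refer to the 2023 text of AFKLS, and I claim no priority for the consequences drawn in Sections 3 and 4.

² Take $\alpha^0=\beta^0=\pi^0=0$, $\theta^0=1$, $\xi=u=\eta=0$, and persistence parameters different from one. For constant processes, the conclusion of Theorem 1 then says that $y=0$ and $y=x$. The constant values $(y,x,\omega,\kappa)=(1,0,0,0)$, $(1,1,1,0)$, $(0,1,0,0)$, and $(0,1,0,1)$ violate only (1), (2), (3), and (4), respectively. The conclusion fails in each case.
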